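# The golden ratio in the convergence rate of a proximal multiplier algorithm with φ-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Proximal Multiplier Algorithm with Proximal Distances (PMAPD) for separable convex minimization over nonnegative orthants. The distance is a regularized φ-divergence, the objective may be nonsmooth, and the solution may lie on the boundary. We assume Rockafellar's Lipschitz condition on the inverse saddle operator and a standard step size restriction. For a class of kernels containing those of Hellinger and Burg, but not that of Kullback–Leibler, we prove that the induced primal-dual distance to the solution is $O(k^{-\alpha})$, where $\alpha=(\sqrt5-1)/2$. No larger exponent holds in the worst case over all dimensions. Given $\delta>0$ and a small constant step, we construct for every large $N$ a strongly convex problem on which the distance after $N$ iterations is at least $N^{-\alpha-\delta}$. Its dimension and Lipschitz modulus depend only on $\delta$, and its primal starting point has coordinates at least $\exp(-\log^3N)$.

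**Keywords:** Proximal multiplier method; separable structure; φ-divergence; boundary solution; worst-case rate.

**AMS Subject Classification:** 90C25, 65K05.

## 1. Introduction

We are concerned with the convex program

$$(CP)\qquad \min\{f(x)+g(z):\ Ax+Bz=b,\ x\ge0,\ z\ge0\},$$

in which $f$ and $g$ are closed, proper and convex. Write $u=(x,z)\in\mathbb R^n$, $F(u)=f(x)+g(z)$ and $M=[A\ B]\in\mathbb R^{m\times n}$ with $m\ge1$, and let $\iota$ be the indicator of $\mathbb R^n_+$. The primal-dual solutions $w=(u,y)$ are the zeros of the maximal monotone operator

$$S(u,y)=\big(\partial(F+\iota)(u)+M^Ty,\ \ b-Mu\big).$$

The method of Chen and Teboulle [6] solves such problems by independent proximal steps in $x$ and $z$. Non-Euclidean versions appear in [1, 9]. Sarmiento, Papa Quiroz and Oliveira [12] unified them in the (PMAPD), which also admits φ-divergences.

In [13] the same authors obtained linear rates under Rockafellar's condition [11] that $S^{-1}$ be Lipschitz continuous at the origin. Their theorems require the induced primal-dual distance $\hat H$ to be bounded by a multiple of the squared norm. For a φ-divergence, $\hat H$ contains the Kullback–Leibler divergence, and this bound fails at every boundary solution. So we ask: *what rate does Rockafellar's condition give for φ-divergences when the solution is allowed to be on the boundary?*

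The closest result that we know is due to Azizian, Iutzeler, Malick and Mertikopoulos [3]. They prove a local $O(1/k)$ rate for entropic methods at boundary solutions, for Lipschitz operators that are strongly monotone at the solution. The operator $S$ is never strongly monotone in $y$, and here it is also multivalued. Linear rates are known for entropy-like methods on linear programs [8] and on matrix games with a unique equilibrium [15]. They are also known for Euclidean primal-dual methods on degenerate problems with an error bound [7]. Orabona [10] proves convergence, without a rate, of optimistic multiplicative weights on smooth saddle problems. We know of no last-iterate rate in the setting of our question.

Let $\alpha=(\sqrt5-1)/2$, so that $\alpha^2=1-\alpha$ and $\alpha=1/(1+\alpha)$. Our two results concern the exact algorithm.

- Suppose that Rockafellar's condition and the step size restriction $(\mathcal T_2)$ hold, and that the kernel belongs to the class $\Phi_\sigma$ of Definition 1. Then
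$$\hat H(w^*,w^k)\le C\,(\ell/k)^{\alpha},\qquad \ell:=1+\max_i\log^+(1/u_i^0).$$
No smoothness or strict complementarity is needed (Theorem 4.4).
- Fix $J\ge14$ and a small constant step. For every large $N$ there is an instance with dimension and Lipschitz modulus $O(J)$, and with $\ell\le1+\log^3N$, such that
$$\hat H(w^*,w^N)\ge\tfrac13N^{-\alpha-5/J}.$$
This holds for a wider class of kernels, which includes that of Kullback–Leibler (Theorem 5.1).

Section 2 introduces the distances and Section 3 the algorithm. Section 4 proves the rate and Section 5 its optimality. Section 6 discusses the scope of the results.

## 2. Some results on φ-divergence proximal distances

Norms are Euclidean, $\mathbf e_j$ is the $j$-th unit vector, and $s^+=\max\{s,0\}$.

**Definition 1.** $\Phi$ is the class of convex $C^1$ functions $\varphi$ on $(0,\infty)$ with $\varphi(1)=0$ and
$$1-1/t\le\varphi'(t)\le\log t\qquad(t>0).\tag{1}$$
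For $\sigma\in(0,1]$, the class $\Phi_\sigma$ consists of those $\varphi\in\Phi$ with $\varphi'(t)\le(1-t^{-\sigma})/\sigma$ for all $t>0$.

Condition (1) is the usual one [2, 14], normalized by $\varphi''(1)=1$. The Hellinger kernel $2(\sqrt t-1)^2$ is in $\Phi_{1/2}$, and the Burg kernel $t-1-\log t$ is in $\Phi_1$. The Kullback–Leibler kernel $t\log t-t+1$ is in $\Phi$ but in no $\Phi_\sigma$.

Given $\mu>0$, the regularized distance and its induced distance are
$$d(u,u')=\sum_iu_i'\varphi(u_i/u_i')+\tfrac\mu2\|u-u'\|^2,\qquad H(u,u')=\sum_iK(u_i,u'_i)+\tfrac\mu2\|u-u'\|^2,$$
where $K(c,s)=c\log(c/s)-c+s$ and $K(0,s)=s$. As in [13], we put $\hat H(w,w')=H(u,u')+\frac12\|y-y'\|^2$.

By (1), for $c\ge0$ and $s,s'>0$,
$$(c-s')\varphi'(s'/s)\le c\log(s'/s)-s'+s=K(c,s)-K(c,s').\tag{2}$$

**LEMMA 2.1** *Let $\varphi\in\Phi$, $\lambda>0$ and $\varphi'(s'/s)+\mu(s'-s)=-\lambda G$. Then:*

*(i) $s'-s$ has the sign of $-G$, and $\log(s'/s)\ge-\lambda G^+$;*

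*(ii) if $G\ge-\delta$ with $0\le\lambda\delta\le\frac12$, then $s'\le(1+2\lambda\delta)s$;*

*(iii) if $\lambda|G|\le\frac12$, then $\log(s'/s)=-\lambda G+O(G^2+s|G|)$.*

*Proof.* The numbers $\xi=\varphi'(s'/s)$ and $s'-s$ have the same sign, so $|\xi|\le\lambda|G|$. By (1), $\xi\le\log(s'/s)\le-\log(1-\xi)$ whenever $\xi<1$. The three claims follow. □

## 3. The Algorithm

We suppose that $\operatorname{dom}F$ meets $\mathbb R^n_{++}$. The subproblems below are strongly convex and $\varphi'(0+)=-\infty$, so they have unique solutions, which are positive.

**The exact (PMAPD) Algorithm**

**Step 0.** Take $u^0\in\mathbb R^n_{++}$, $y^0\in\mathbb R^m$ and steps $\lambda_k>0$.

**Step 1.** Set $p^{k+1}=y^k+\lambda_k(Mu^k-b)$.

**Step 2.** Let $u^{k+1}$ minimize $F(u)+\langle p^{k+1},Mu\rangle+\lambda_k^{-1}d(u,u^k)$. This splits into one problem in $x$ and one in $z$.

**Step 3.** Set $y^{k+1}=y^k+\lambda_k(Mu^{k+1}-b)$, increase $k$ and return to Step 1.

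We write $\Delta$ for the forward difference in $k$, and $t_i^k=u_i^{k+1}/u_i^k$. Step 2 means that, for some $\mathbf g^{k+1}\in\partial F(u^{k+1})$,
$$\varphi'(t^k_i)+\mu\,\Delta u^k_i=-\lambda_kG^k_i,\qquad G^k:=\mathbf g^{k+1}+M^Tp^{k+1}.\tag{3}$$
We call $G_i^k$ the *slope* of the variable $u_i$.

## 4. Convergence rate of the algorithm

**Assumptions.**

- $(\mathcal T_1)$ $S$ has a unique zero $w^*=(u^*,y^*)$. There are $a,\tau>0$ such that $\|w-w^*\|\le a\|\delta\|$ whenever $\delta\in S(w)$ and $\|\delta\|\le\tau$.
- $(\mathcal T_2)$ $0<\lambda_-\le\lambda_k\le\lambda_+$ and $\lambda_+^2\|M\|^2\le\varrho\mu$ for some $\varrho<1$.
- $(\mathcal T_3)$ $\varphi\in\Phi_\sigma$ for some $\sigma\in(0,1]$.

Put
$$E_k=\hat H(w^*,w^k),\qquad D_k=E_k-E_{k+1},\qquad e^k=u^k-u^*,\qquad\eta^k=p^{k+1}-y^*,$$
$$\Gamma(u)=(F+\iota)(u)-F(u^*)+\langle y^*,Mu-b\rangle\ \ge0 .$$

*Remark 1.* In this section $c$ and $C$ denote positive constants. They depend only on $n,m,a,\tau,\sigma,\mu,\lambda_\pm,\varrho$, on an upper bound for $E_0$, and on upper and lower bounds for the positive coordinates of $u^*$.

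We first extract two consequences of Rockafellar's condition.

**LEMMA 4.1** *Suppose that $(\mathcal T_1)$ holds.*

*(i) For each $r\in\mathbb R^m$ with $\|r\|\le\tau$ there is $\tilde u\ge0$ with $M\tilde u-b=r$, $\|\tilde u-u^*\|\le a\|r\|$ and $\Gamma(\tilde u)\le a\|r\|^2$.*

*(ii) If $\|u-u^*\|\le R$, then $\|u-u^*\|^2\le C_R\big(\Gamma(u)+\|Mu-b\|^2\big)$, where $C_R$ depends only on $a,\tau,R$.*

*Proof.* Let $\|\delta\|\le\tau$ and $\epsilon>0$. By Minty's theorem there is $w_\epsilon$ with $\delta_\epsilon:=\delta-\epsilon(w_\epsilon-w^*)\in S(w_\epsilon)$. Monotonicity gives $\langle\delta_\epsilon,w_\epsilon-w^*\rangle\ge0$. Hence $\|\delta_\epsilon\|\le\|\delta\|$ and $\|w_\epsilon-w^*\|\le a\|\delta\|$. Letting $\epsilon\to0$ shows that $S^{-1}(\delta)\neq\emptyset$.

(i) Take $(\tilde u,\tilde y)\in S^{-1}(0,-r)$. Then $M^T(y^*-\tilde y)\in\partial\Gamma(\tilde u)$, so $\Gamma(\tilde u)\le\langle y^*-\tilde y,r\rangle\le a\|r\|^2$.

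(ii) Let $e=u-u^*$ and $\theta=\min\{1/(2a),\tau/R\}$, and take $(\tilde u,\tilde y)\in S^{-1}(\theta e,0)$. The subgradient inequality at $\tilde u$ gives
$$\Gamma(u)\ge\theta\langle e,u-\tilde u\rangle-\langle\tilde y-y^*,Mu-b\rangle\ge\tfrac\theta2\|e\|^2-a\theta\|e\|\,\|Mu-b\|.$$
Young's inequality concludes the proof. □

**LEMMA 4.2** *Suppose that $(\mathcal T_1)$ and $(\mathcal T_2)$ hold and that $\varphi\in\Phi$. Let $\Gamma_k=\langle\mathbf g^{k+1}+M^Ty^*,e^{k+1}\rangle$. Then $\Gamma_k\ge0$ and*
$$\Gamma_k+\|\Delta u^k\|^2+\|e^{k+1}\|^2\le CD_k,\qquad E_{k+1}\le C\big(\sqrt{D_k}+\|\eta^k\|^2\big).\tag{4}$$
*Moreover $\|u^k\|+\|\eta^k\|\le C$, and $u_i^k\ge c$ whenever $u_i^*>0$.*

*Proof.* Convexity gives $\Gamma_k\ge\Gamma(u^{k+1})\ge0$. From (2) and (3),
$$\lambda_k\Gamma_k+\lambda_k\langle Me^{k+1},\eta^k\rangle\le H(u^*,u^k)-H(u^*,u^{k+1})-\tfrac\mu2\|\Delta u^k\|^2 .$$
From Steps 1 and 3,
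$$\lambda_k\langle Me^{k+1},\eta^k\rangle=\tfrac12\|y^{k+1}-y^*\|^2-\tfrac12\|y^k-y^*\|^2+\tfrac{\lambda_k^2}2\big(\|Me^k\|^2-\|M\Delta u^k\|^2\big).$$
Therefore
$$D_k\ge\lambda_k\Gamma_k+\tfrac12\lambda_k^2\|Me^k\|^2+\tfrac12(1-\varrho)\mu\|\Delta u^k\|^2 .$$
In particular $E_k\le E_0$, which yields the last two assertions. Also $\|Me^{k+1}\|^2\le CD_k$, so Lemma 4.1(ii) gives the first inequality in (4).

For the second, note that $H(u^*,u^{k+1})\le C\|e^{k+1}\|$ and $y^{k+1}-y^*=\eta^k+\lambda_kM\Delta u^k$. □

The decrease $D_k$ controls the primal error but not $\eta^k$. The next estimate controls the multipliers through the logarithms of the vanishing coordinates.

**PROPOSITION 4.3** *Under $(\mathcal T_1)$–$(\mathcal T_3)$, for all $N\ge1$ and $\varepsilon\in(0,\tau]$,*
$$\sum_{k=1}^NE_k\le C\Big(\ell+N\varepsilon+\sum_{k=0}^{N-1}\log\big(1+D_k/\varepsilon\big)\Big).\tag{5}$$

*Proof.* Let $I=\{i:u_i^*=0\}$. Let $\tilde u^{l,\pm}$ be the points given by Lemma 4.1(i) for $r=\pm\varepsilon\mathbf e_l$, $1\le l\le m$. Define weights, independent of $k$, by
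$$\omega_i=\varepsilon^{-1}\sum_{l,\pm}\tilde u^{l,\pm}_i\ge0\quad(i\in I),\qquad\text{so that}\quad\sum_{i\in I}\omega_i\le\Omega:=2man .$$

Fix $k$, and put $\xi_i=\varphi'(t_i^k)$ and $\Theta=\varepsilon+D_k/\varepsilon$. The subgradient inequality at $u^{k+1}$ gives
$$\langle G^k,\tilde u^{l,\pm}-u^*\rangle\le\pm\varepsilon\eta_l^k+a\varepsilon^2+\Gamma_k .$$
Substitute (3). We have $\|\Delta u^k\|\le C\sqrt{D_k}\le C\Theta$. For $i\notin I$ we also have $|\xi_i|\le C|\Delta u_i^k|$, by (1) and Lemma 4.2. Hence
$$-\varepsilon^{-1}\sum_{i\in I}\tilde u_i^{l,\pm}\xi_i\le\pm\lambda_k\eta^k_l+C\Theta .$$
Adding all these inequalities gives the first estimate below. Choosing the one with $\pm\eta_l^k=-\|\eta^k\|_\infty$ gives the second:
$$\sum_{I}\omega_i\xi_i\ge-C\Theta,\qquad\sum_I\omega_i\xi_i^+\ge\lambda_k\|\eta^k\|_\infty-C\Theta.\tag{6}$$

By $(\mathcal T_3)$, $\log t_i^k\ge\chi(\xi_i)$, where $\chi(\xi)=-\sigma^{-1}\log(1-\sigma\xi)$. The function $\chi$ is convex and increasing, and $\chi(\xi)\ge\xi+\frac\sigma2(\xi^+)^2$. We claim that
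$$c\|\eta^k\|^2\le\sum_I\omega_i\log t_i^k+C\log(1+\Theta).\tag{7}$$

If $\Theta\le1$, then (6) and the Cauchy–Schwarz inequality give
$$\sum_I\omega_i\log t^k_i\ge-C\Theta+\frac\sigma{2\Omega}\Big(\sum_I\omega_i\xi_i^+\Big)^2\ge c\|\eta^k\|^2-C\Theta,$$
and $\Theta\le2\log(1+\Theta)$.

If $\Theta>1$, apply Jensen's inequality, placing the weight $\Omega-\sum\omega_i$ at $\xi=0$:
$$\sum_I\omega_i\log t_i^k\ge\Omega\,\chi(-C\Theta/\Omega)\ge-C\log(1+\Theta).$$
Since $\|\eta^k\|\le C$, (7) holds in this case too.

Now sum (7) over $k<N$. The logarithms telescope to $\sum_I\omega_i\log(u_i^N/u_i^0)\le C\ell$. Furthermore $\sqrt{D_k}\le\min\{\Theta,C\}\le C\log(1+\Theta)$, and $\log(1+\Theta)\le\varepsilon+\log(1+D_k/\varepsilon)$. Together with (4), this gives (5). □

**THEOREM 4.4** *Under $(\mathcal T_1)$–$(\mathcal T_3)$, the exact (PMAPD) satisfies, for all $k\ge1$,*
$$\hat H(w^*,w^k)\le C(\ell/k)^{\alpha},\qquad\|w^k-w^*\|\le C(\ell/k)^{\alpha/2},$$
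*where $\alpha=(\sqrt5-1)/2$ and $C$ is as in Remark 1.*

*Proof.* Fix $N$ and let $Q=\max_{1\le k\le N}k^\alpha E_k$. For $1\le k\le N$ put $\varepsilon=\tau k^{-\alpha}$ and define $T$ by $T^{1+\alpha}=Q/\varepsilon$. Then
$$T=(Q/\varepsilon)^\alpha\le CQ^\alpha k^{\alpha^2}=CQ^\alpha k^{1-\alpha}.$$

For $2^i<k$, the numbers $D_j$ with $2^i\le j<2^{i+1}$ add up to at most $E_{2^i}\le Q2^{-i\alpha}$. By concavity of the logarithm,
$$\sum_{j=1}^{k-1}\log(1+D_j/\varepsilon)\le\sum_{i\ge0}2^i\log\big(1+(T/2^i)^{1+\alpha}\big)\le CT .$$
For the last inequality, bound the terms by $2^{i+1}\log(2T/2^i)$ if $2^i\le T$, and by $T^{1+\alpha}2^{-i\alpha}$ otherwise. The term $j=0$ is at most $C(1+\log k)\le Ck^{1-\alpha}$.

Since $E_k$ is nonincreasing, (5) gives
$$k^\alpha E_k\le C\big(\ell k^{\alpha-1}+1+Q^\alpha\big).$$
If $k\ge\ell$, then $\ell k^{\alpha-1}\le\ell^\alpha$. If $k<\ell$, then $k^\alpha E_k\le E_0\ell^\alpha$ directly. Thus $Q\le C(\ell^\alpha+Q^\alpha)$. As $\alpha<1$, we obtain $Q\le C\ell^\alpha$, uniformly in $N$.

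The second estimate follows from $\hat H(w^*,w)\ge c\|w-w^*\|^2$. □

## 5. Optimality of the exponent

**THEOREM 5.1** *Let $\varphi\in\Phi$, let $J\ge14$ be an integer, and let $\lambda_k\equiv\lambda$ with $8J\lambda^2\le\mu$. For every sufficiently large $N$ there are a problem (CP) and a starting point with the following properties.*

*(i) $f$ and $g$ are strongly convex and piecewise quadratic, $n\le8J$, $m\le J$ and $\|M\|^2\le7J$.*

*(ii) $(\mathcal T_1)$ holds with $a=20J$ and every $\tau$, and $u^*\in\{0,1\}^n$.*

*(iii) $\hat H(w^*,w^0)\le1$ and $\ell\le1+\log^3N$.*

*(iv) The exact (PMAPD) gives $\hat H(w^*,w^N)\ge\frac13N^{-\alpha-5/J}$. Moreover, $\|y^k-y^*\|^2\ge\frac12N^{-\alpha-5/J}$ for all but $o(N)$ indices $k\le N$.*

In this section $N\to\infty$, constants may depend on $J,\lambda,\mu$, and $\asymp$ means equality up to such constants. The *depth* of a variable $s\in(0,1]$ is $\log(1/s)$.

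*Remark 2.* The following picture may help. A multiplier $y_j$ is the velocity of a ball that bounces between two exponential walls, which are two primal variables. If the speed is $r$ and the walls have depth $L$, the energy survives for about $L/r^2$ steps. Before it is lost, the ball sets a slower ball in motion between deeper walls. Those walls were pushed down beforehand, using the energy of a much earlier ball.

### 5.1. The problem

The constraints, which we call *modes*, are indexed by $j=4,\dots,J$. Put $\Lambda=N^{1/J}$ and
$$T_j=\lfloor\Lambda^j\rfloor,\quad r_j=\Lambda^{-(\alpha j+5)/2},\quad\beta_j=\frac{2r_{j+1}}{r_j},\quad L_j=\begin{cases}\log^2N,&j\le13,\\ \Lambda^{(1-\alpha)j-4},&j\ge14.\end{cases}$$
For $j\ge14$, the *source* of mode $j$ is $i=i(j)=\lfloor(1-\alpha)j\rfloor-1$, which lies in $[4,j-2]$. We set
$$\varepsilon_j=\Lambda^3r_j^2,\qquad\gamma_j=\frac{L_j}{r_iT_i},\qquad\rho_j=\gamma_j\varepsilon_j .$$

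Comparison of exponents gives $\beta_j=2\Lambda^{-\alpha/2}$, $r_j\ge1/N$, and
$$T_jr_j^2=o(L_j),\qquad\log^2N\le L_j=o(T_jr_j),\tag{8}$$
$$r_j^2=o(\varepsilon_j),\qquad\varepsilon_j=o(r_j),\qquad L_j=o(\varepsilon_jT_{j-1})\qquad(j\ge14),\tag{9}$$
$$\gamma_jr_i=o(1),\qquad\rho_jT_i=o(r_i),\qquad\rho_j=o(r_i^2)\qquad(j\ge14).\tag{10}$$
The golden ratio is needed for the middle relation in (10). With $l=(1-\alpha)j-4$ we have $i\le l+3$ and $(1+\alpha)l=\alpha j-4(1+\alpha)$. Hence
$$\rho_jT_i/r_i=\Lambda^{3-\alpha j+l+\alpha i}\le\Lambda^{-1-\alpha}.$$

The variables are as follows.

| Variable | Present for | Column of $M$ | Extra cost | Initial value |
|---|---|---|---|---|
| $x_j,\ \bar x_j$ | all $j$ | $\mathbf e_j,\ -\mathbf e_j$ | none | $\exp(-\log^2N)$ |
| $v_j,\ \bar v_j$ | $j\ge14$ | $\mathbf e_j,\ -\mathbf e_j$ | $\varepsilon_j(v_j+\bar v_j)$ | $\exp(-\log^3N)$ |
| $q_j$ | $j\ge14$ | $\mathbf e_{i(j)}$ | $\frac34r_{i(j)}\lvert q_j-1\rvert$ | $1$ |
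| $h_j$ | $j<J$ | $-\mathbf e_j-\beta_j\mathbf e_{j+1}$ | $\frac34r_jh_j$ | $\exp(-\log^3N)$ |
| $\theta_j,\ \bar\theta_j$ | $j<J$ | $0$ | $\bar\theta_j/N$ | $N^{-2}$ |

Let $u^*$ have $q_j=1$ and all other coordinates zero. Put $b=Mu^*$ and $y^0=r_4\mathbf e_4$. The objective $F$ is the sum of $\frac12\|u-u^*\|^2$, the extra costs, and the indicators of the constraints
$$|q_j-1|+\gamma_j(x_j+\bar x_j)\le\rho_j\qquad(j\ge14),\tag{11}$$
$$h_j\ge N^{-5}(\theta_j-\kappa_j\bar\theta_j)\qquad(j<J).\tag{12}$$
The numbers $\kappa_j\ge1$ will be chosen below. The variables $v_j,\bar v_j$ form the block $z$, and the others form the block $x$. Properties (i) and (iii) are immediate, with the Frobenius norm bounding $\|M\|$.

**LEMMA 5.2** *Property (ii) holds with $w^*=(u^*,0)$, for any choice of the $\kappa_j$.*

*Proof.* The point $u^*$ minimizes the convex function $F+\iota-\frac12\|\cdot-u^*\|^2$, so $0\in S(w^*)$. Let $\delta=(\delta_1,\delta_2)\in S(u,y)$, $e=u-u^*$ and $\mathbf g=\delta_1-M^Ty\in\partial(F+\iota)(u)$. Then
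$$\|e\|^2\le\langle\mathbf g,e\rangle=\langle\delta_1,e\rangle+\langle y,\delta_2\rangle\le P:=\|\delta\|(\|e\|+\|y\|).$$

Fix $j$ and let $t=|y_j|/3$. Raise one coordinate of $u^*$ by $t$ to obtain a point $\tilde u$ with $M\tilde u-b=-t\operatorname{sign}(y_j)\mathbf e_j$. Use $x_j$ or $\bar x_j$ if $j\le13$ or $t\le\varepsilon_j$, and use $v_j$ or $\bar v_j$ otherwise. In each case
$$\tfrac32t^2\ge F(\tilde u)\ge\langle\mathbf g,\tilde u-u\rangle\ge t|y_j|-t\|\delta\|-P .$$
This gives $y_j^2\le12P$. Thus $\|w-w^*\|^2\le(1+12J)P\le20J\|\delta\|\,\|w-w^*\|$. □

### 5.2. The iterates

*Proof of Theorem 5.1(iv).* A prime on a variable denotes its value at step $k+1$, and $p=p^{k+1}$. Let $\nu_j,\bar\nu_j\ge0$ be the multipliers of (11) and (12) in Step 2. With $i=i(j)$ and some $\varsigma_j\in\partial|\cdot|(q_j'-1)$, the slopes are
$$\begin{aligned}
&G(x_j)=x_j'+\gamma_j\nu_j+p_j,&&G(\bar x_j)=\bar x_j'+\gamma_j\nu_j-p_j,\\
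&G(v_j)=v_j'+\varepsilon_j+p_j,&&G(\bar v_j)=\bar v_j'+\varepsilon_j-p_j,\\
&G(q_j)=q_j'-1+p_i+(\tfrac34r_i+\nu_j)\varsigma_j,\quad&&G(h_j)=h_j'+\tfrac34r_j-p_j-\beta_jp_{j+1}-\bar\nu_j,\\
&G(\theta_j)=\theta_j'+N^{-5}\bar\nu_j,&&G(\bar\theta_j)=\bar\theta_j'+N^{-1}-N^{-5}\kappa_j\bar\nu_j .
\end{aligned}$$
The term $\gamma_j\nu_j$ is absent for $j\le13$.

We shall choose times $0=k_4<\hat k_4<k_5<\dots<k_J<\hat k_J=N$ with
$$T_j\le\hat k_j\le2T_j,\qquad k_{j+1}=\hat k_j+\lceil C_0r_j^{-1}\log N\rceil\qquad(j<J),$$
where $C_0$ is a large constant. By (8), $k_{j+1}\le3T_j$.

Mode $j$ *waits* for $k\le\hat k_{j-1}$, *runs* for $k_j\le k\le\hat k_j$, and is *spent* for $k\ge k_{j+1}$. Mode 4 never waits and mode $J$ is never spent. The steps from $\hat k_j$ to $k_{j+1}$ form *transfer $j$*.

We prove the following bounds by induction on $k\le N$.

- **(I1)** $|y_j|\le2r_j$, and $x_j,\bar x_j,v_j,\bar v_j,h_j\le r_j^2$.
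- **(I2)** While mode $j$ waits, $|y_j|\le N^{-8}$ and $x_j,\bar x_j\le N^{-10}$.
- **(I3)** $h_j\le N^{-10}$ for $k\le\hat k_j$, and $v_j,\bar v_j\le N^{-10}$ until mode $j$ is spent.
- **(I4)** When mode $j$ is spent, $|y_j|\le0.6\,r_j$ and $h_j\le N^{-7}$.

Since $G(\theta_j)\ge0$, we always have $\theta_j\le N^{-2}$. Therefore
$$\bar\nu_j>0\ \Longrightarrow\ h_j'\le N^{-7}.\tag{13}$$

Assume the bounds up to step $k$. Then $p_j=y_j+o(r_j)$, and the error is $O(r_j^2)$ outside transfer $j-1$. By Lemma 2.1(ii), in the next step each primal variable in (I1) grows by a factor at most $1+o(1)$, except in case (13). Also $y_j$ changes by $o(r_j)$. The estimates below are therefore available up to step $k+1$, and we check that they return (I1)–(I4).

**(a) The variables $q_j$.** Since $|q_j-1|\le\rho_j$, equation (3) gives $p_i+(\frac34r_i+\nu_j)\varsigma_j=O(\rho_j)$. By (9), $\gamma_j(x_j'+\bar x_j')=o(\rho_j)$. Thus $\nu_j>0$ forces $q_j'\ne1$ and $|\varsigma_j|=1$. It follows that
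$$\nu_j=\big(|p_i|-\tfrac34r_i\big)^++O(\rho_j),\qquad\text{and}\qquad q_j'=1,\ \nu_j=0\quad\text{if }|p_i|\le0.7\,r_i.\tag{14}$$
So $q_j$ is idle while its source waits or is spent. By (10), its contribution to the residual of mode $i$ is $o(r_i^2)$ at each step, and $o(r_i)$ in absolute value summed over all steps.

**(b) A waiting mode.** Its residual is $O(N^{-10})$, so $y_j=O(N^{-9})$. By Lemma 2.1(iii) and (10), the depths of $x_j$ and $\bar x_j$ are
$$\log^2N+(1+o(1))\lambda\gamma_j\sum\nu_j+o(1),$$
where the sum is over the past steps. This proves (I2).

Let $j\ge14$. The source $i$ is spent before $\hat k_{j-1}$. By (14), $\nu_j=O(r_i)$, and $\nu_j\ne0$ on at most $3T_i$ steps. By (15) below, applied to the earlier mode $i$, we have $\nu_j\ge r_i/5$ on at least $T_i/2$ steps. Thus $\gamma_j\sum\nu_j\asymp L_j$.

During transfer $j-1$ the depths of $x_j,\bar x_j$ change by $O(r_jr_{j-1}^{-1}\log N)=o(1)$. Hence, for every $j$, both depths are $\asymp L_j$ at time $k_j$.

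**(c) A running mode.** Drop the index $j$. At time $k_j$ we have $|y|=(1+o(1))r$, by the choice of $y^0$ or by part (f) for the previous transfer. Lemma 2.1(iii) and part (a) give
$$\Delta\log x=-\lambda y+O(r^2),\qquad\Delta\log\bar x=\lambda y+O(r^2),\qquad\Delta y=\lambda(x'-\bar x')+\pi,$$
where $\pi=O(r^2)$ and $\sum|\pi|=o(r)$. Put $s=x+\bar x$ and $\zeta=\log(x/\bar x)$. Then
$$\Delta\big(s+\tfrac12y^2\big)=O(sr^2+r|\pi|),\qquad\Delta\zeta=-2\lambda y+O(r^2),\qquad\Delta\log(x\bar x)=O(r^2).$$

The run has at most $2T$ steps, and $Tr^2=o(L)$. So $\log(1/(x\bar x))\asymp L$ and $|\zeta|\le CL$ throughout. It also follows that $\sum y=O(L)$ over every subinterval.

Since $x\bar x\le e^{-cL}$, either $s\le e^{-c'L}$, or else $|\zeta|\ge c'L$ and $|x-\bar x|\ge s/2$. In both cases $\zeta(x-\bar x)\ge c''Ls-r^2$. Consequently
$$\Delta(\zeta y)=y\Delta\zeta+\zeta'\Delta y\ge cLs'-C(r^2+L|\pi|).$$
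Summing, and using $|\zeta y|\le CLr$, we obtain $\sum s\le C(Tr^2/L+r)$. By (8), this is both $o(1)$ and $o(Tr^2)$. Hence
$$s+\tfrac12y^2=\big(\tfrac12+o(1)\big)r^2\ \text{ throughout},\qquad|y|=(1+o(1))r\ \text{ on all but }o(T)\text{ steps}.\tag{15}$$

**(d) The variables $v_j,\bar v_j,h_j$ up to time $\hat k_j$.** Take one of them, and let $\epsilon\in\{\varepsilon_j,\frac34r_j\}$ be its linear cost, so that $r_j^2=o(\epsilon)$.

Its depth increases by $(1+o(1))\lambda\epsilon$ per step while mode $j$ waits, and loses at most $o(1)$ in transfer $j-1$. During the run it increases by $\lambda\epsilon\pm\lambda y_j+O(r_j^2)$ per step, so by (c) it loses at most $O(L_j)$.

For $j\le13$ this loss is $O(\log^2N)$. For $j\ge14$ it is, by (9), smaller than the gain made while waiting. So the depth stays above $\frac12\log^3N$. It is also $O(N)$, since it changes by $o(1)$ per step.

**(e) Choice of $\hat k_j$ and $\kappa_j$, for $j<J$.** Suppose that $\kappa_4,\dots,\kappa_{j-1}$ are fixed. Run the algorithm up to time $2T$ without the constraints (12) of index at least $j$, in the notation of (c).

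Since $\sum y=O(L)=o(Tr)$, (15) shows that each quarter of $[T,2T]$ contains a step with $y\ge r/2$ and a step with $y\le-r/2$. So $y$ rises by at least $r$ within the first half, and falls by at least $r$ within the second. As $\sum|\pi|=o(r)$, we have $\zeta>0$ somewhere in the first half and $\zeta<0$ somewhere in the second.

Let $\hat k_j\in[T,2T]$ be a step with $\zeta\ge0>\zeta'$. At that step $\zeta=O(r)$, so $x$ and $\bar x$ both have depth $\asymp L$. By (15), $|y|=(1+o(1))r$, and $y>0$ because $\Delta\zeta<0$.

In the absence of (12), Lemma 2.1 gives
$$\Delta\log\theta_j=O(N^{-2}),\qquad\Delta\log\bar\theta_j=-(\lambda+o(1))/N.\tag{16}$$
So $\theta_j\asymp\bar\theta_j\asymp N^{-2}$, and the ratio $\theta_j/\bar\theta_j$ increases. Let $\kappa_j\asymp1$ be its value at time $\hat k_j$. Then (12) holds at all iterates up to $\hat k_j$, and adding this constraint leaves them unchanged.

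Consider the next step. If $\bar\nu_j>0$, then (1), (3), (13) and (d) give $\lambda\bar\nu_j\le\log(h_j'/h_j)+O(1)=O(N)$. The slopes of $\theta_j,\bar\theta_j$ are therefore perturbed by $O(N^{-4})$, and (16) still holds for this step. Hence $\theta_j'-\kappa_j\bar\theta_j'\asymp N^{-3}$, and
$$N^{-9}\le h_j\le N^{-7}\qquad\text{at time }\hat k_j+1.\tag{17}$$

**(f) Transfer $j$.** Write $r,h,\beta$ for $r_j,h_j,\beta_j$. The depths of $x_j,\bar x_j,v_j,\bar v_j$ change by $O(\log N)$, so these variables stay below $N^{-10}$. Together with (d), this proves (I3).

Put $V=y_j+\beta y_{j+1}-\frac34r$. Initially $V=(\frac14+o(1))r$, and
$$\Delta V=-\lambda(1+\beta^2)h'+\pi,\qquad\pi=O(r^2),\qquad\sum|\pi|=o(r).$$
In particular $\sum h'=O(r)$, and $V$ is nonincreasing up to a total error $o(r)$.

If $\bar\nu_j=0$, then $\Delta\log h=\lambda V+O(r^2)$. A positive $\bar\nu_j$ only increases $h'$, and in that case $h,h'=O(N^{-7})$ by (13) and Lemma 2.1(i). So in all cases $\Delta h=\lambda h'V+O(h'r^2+N^{-7})$. The increments of $(1+\beta^2)h+\frac12V^2$ are thus $O(h'r^2+r|\pi|+N^{-7})$, and
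$$(1+\beta^2)h+\tfrac12V^2=\big(\tfrac1{32}+o(1)\big)r^2\quad\text{throughout the transfer}.\tag{18}$$

The transfer has three stages.

1. While $V\ge r/8$, $\log h$ grows by at least $cr$ per step. By (17) and (18), this lasts $O(r^{-1}\log N)$ steps.
2. After that, as long as $V\ge-r/6$, (18) gives $h\ge cr^2$. This lasts $O(1/r)$ steps.
3. From then on $V\le-r/7$. So $\log h$ falls by at least $cr$ per step until $h\le N^{-7}$, and by (13) it stays in that range. This takes $O(r^{-1}\log N)$ steps.

The constants in these durations do not depend on $C_0$. For $C_0$ large, at time $k_{j+1}$ we therefore have $h\le N^{-7}$ and $V=-(\frac14+o(1))r$. Thus $\lambda\sum h'=(\frac12+o(1))r$, and
$$y_j=\big(\tfrac12+o(1)\big)r_j,\qquad y_{j+1}=-\big(\tfrac12+o(1)\big)\beta r=-(1+o(1))r_{j+1}.$$
At intermediate times, (18) gives $\lambda\sum h'\le(\frac12+o(1))r$, so (I1) holds during the transfer.

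**(g) A spent mode.** Let $U=(x_j,\bar x_j,v_j,\bar v_j)$, omitting absent variables, and put
$$\mathcal E=\|U\|_1+\tfrac\mu2\|U\|^2+\tfrac12y_j^2 .$$
Let $\pi^k$ be the part of the residual of mode $j$ that comes from the other variables. By (a) and (I4), $\sum|\pi^k|=o(r_j)$.

The slopes of the entries of $U$ are $\pm p_j$ plus nonnegative terms. Apply the first two displays in the proof of Lemma 4.2 to these entries and to row $j$ alone. They give
$$\Delta\mathcal E\le-\tfrac12(\mu-4\lambda^2)\|\Delta U\|^2+Cr_j\big(|\pi^k|+|\pi^{k+1}|\big).$$
So $\mathcal E\le(\frac18+o(1))r_j^2$ up to time $N$. This bounds $U$ as in (I1) and gives $|y_j|\le(\frac12+o(1))r_j$.

It follows that $G(h_j)>0$ unless $\bar\nu_j>0$. By (13), $h_j$ stays at most $N^{-7}$. This proves (I4) and completes the induction.

Mode $J$ runs from time $k_J=o(N)$ to time $N$, and $r_J^2=N^{-\alpha-5/J}$. Since $\hat H(w^*,w)\ge x_J+\bar x_J+\frac12y_J^2$, both claims in (iv) follow from (15). □

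**COROLLARY 5.3** *Let $\varphi\in\Phi_\sigma$, $\alpha'>\alpha$ and $c'\ge0$. Neither $\hat H(w^*,w^k)$ nor $\|w^k-w^*\|^2$ admits a bound $C\ell^{c'}k^{-\alpha'}$ that is valid for all problems under $(\mathcal T_1)$ and $(\mathcal T_2)$, with $C$ as in Remark 1.*

*Proof.* Apply Theorem 5.1 with $5/J<\alpha'-\alpha$. The data in Remark 1 do not depend on $N$, and $\ell^{c'}=N^{o(1)}$. □

## 6. Some discussions

(1) The exponent can be read from (5). The first $T$ steps contribute about $T$ to its right side, and the later ones at most $E_T/\varepsilon$. Optimizing $T$ and $\varepsilon$ turns a rate $k^{-s}$ into a rate $k^{-(1+s)/(2+s)}$. The positive fixed point of this map is $\alpha$.

(2) Several ingredients have antecedents. Lemma 4.2 refines the Fejér estimate of [6, 12, 13]. The quadratic term in $\chi$ resembles the second-order regret terms of Cesa-Bianchi, Mansour and Stoltz [5]. Cai et al. [4] showed for matrix games that very small coordinates store the past and slow an entropic method down. Our construction uses this effect while keeping the modulus $a$ fixed. The estimate for $\zeta y$ is a discrete virial argument.

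(3) Theorem 5.1 is a worst-case statement. The problem and the starting point depend on $N$, and the exponent $\alpha$ is approached only as the dimension grows. We do not claim that one fixed problem attains it.

(4) Even for a fixed problem, no exponent above $1$ holds in general. Take $\min\{x^2/2:\ z=1,\ x,z\ge0\}$ with a constant step. It satisfies $(\mathcal T_1)$, and Lemma 2.1 gives $x^k\sim1/(\lambda k)$, as in [3, Example 3.2].

## Conclusions and future research

Under Rockafellar's condition, the exact (PMAPD) with a kernel in $\Phi_\sigma$ has worst-case exponent $(\sqrt5-1)/2$ in the induced distance, and half of that in norm, in the sense of Theorem 4.4 and Corollary 5.3.

The lower bound covers the Kullback–Leibler kernel. The upper bound does not, because $\chi$ is then linear, and we leave that case open. We also leave open the best exponent in a fixed dimension and the extension to inexact subproblems.

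## References

[1] A. Auslender and M. Teboulle, *Entropic proximal decomposition methods for convex programs and variational inequalities*, Math. Program. 91 (2001), pp. 33–47.

[2] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. 16 (2006), pp. 697–725.

[3] W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos, *The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness*, arXiv:2211.08043.

[4] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo and W. Zheng, *Fast last-iterate convergence of learning in games requires forgetful algorithms*, arXiv:2406.10631.

[5] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, *Improved second-order bounds for prediction with expert advice*, Mach. Learn. 66 (2007), pp. 321–352.

[6] G. Chen and M. Teboulle, *A proximal-based decomposition method for convex minimization problems*, Math. Program. 64 (1994), pp. 81–101.

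[7] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang, *Active set identification and rapid convergence for degenerate primal-dual problems*, arXiv:2602.10436.

[8] A. N. Iusem and M. Teboulle, *Convergence rate analysis of nonquadratic proximal methods for convex and linear programming*, Math. Oper. Res. 20 (1995), pp. 657–677.

[9] M. Kyono and M. Fukushima, *Nonlinear proximal decomposition method for convex programming*, J. Optim. Theory Appl. 106 (2000), pp. 357–372.

[10] F. Orabona, *Last-iterate convergence of optimistic multiplicative weight update*, arXiv:2606.11773.

[11] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. 1 (1976), pp. 97–116.

[12] O. Sarmiento, E. A. Papa Quiroz and P. R. Oliveira, *A proximal multiplier method for separable convex minimization*, Optimization 65 (2016), pp. 501–537.

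[13] O. Sarmiento, E. A. Papa Quiroz and P. R. Oliveira, *Convergence rate of a proximal multiplier algorithm for separable convex minimization*, preprint, June 2015.

[14] M. Teboulle, *Convergence of proximal-like algorithms*, SIAM J. Optim. 7 (1997), pp. 1069–1083.

[15] C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo, *Linear last-iterate convergence in constrained saddle-point optimization*, ICLR, 2021.
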